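# AN INFORMATION BOUND FOR THE CHOICE OF TUNING PARAMETERS IN REGULAR PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T_{n,\beta}$, $\beta\in I$, be a compact family of regular, uniformly asymptotically linear estimators of a real parameter. The bootstrap choice of $\beta$ studied by Léger and Romano is asymptotically as good as the best fixed $\beta$. We determine how much better a data-based choice can be. A local asymptotic minimax bound is obtained for all rules for choosing $\beta$. Under a mild condition on ties, it is attained whenever an efficient estimator is available, and apart from two degenerate cases it lies strictly below the risk of the best fixed $\beta$. Under further smoothness conditions, likelihood cross-validation attains the bound if the fraction of data left out tends to zero, and its limiting risk is nondecreasing in that fraction. The theory is applied to trimmed means for positive symmetric densities with finite Fisher information. If all trimming proportions are allowed, a fully efficient choice exists if and only if the variance is infinite or the score is nonnegative and concave to the right of the center. If the proportion is confined to $[\varepsilon,1/2-\varepsilon]$, the bootstrap choice is optimal only at Huber's densities, and the largest factor by which its asymptotic mean squared error can be reduced is of exact order $\varepsilon^{-1/2}$.

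*Key words and phrases:* Adaptive estimation, bootstrap, convolution theorem, cross-validation, local asymptotic minimax bound, trimmed mean.

## 1. Introduction

A method of choosing a tuning parameter is usually called optimal if it does as well, in large samples, as the best fixed value of that parameter. Léger and Romano (1990) proved that minimizing a bootstrap estimate of risk is optimal in this sense for a wide class of problems. The same standard is met by the rules of Jaeckel (1971) for trimmed means and of Arcones (2005) for $M$-estimators, which minimize an estimate of the asymptotic variance. But the best fixed value is not a lower bound for rules that look at the data. The purpose of this paper is to find the lower bound in regular problems, and to identify rules that reach it.

To state the problem, let $x_n=(X_1,\ldots,X_n)$ be a sample from $P$, and let $\{T_{n,\beta}:\beta\in I\}$ be estimators of a real parameter $\theta(P)$. A *rule* is a sequence of statistics $\hat\beta_n$ with values in $I$. Its risk for a loss function $l$ is

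$$R_n(\hat\beta_n,P)=E_P\,l\big[n^{1/2}|T_{n,\hat\beta_n}-\theta(P)|\big]. \tag{1.1}$$

Let $R(\beta,P)$ be the limit of (1.1) for a fixed $\beta$, and let $\beta_P$ minimize it. Under the hypotheses of Léger and Romano, the bootstrap choice converges to $\beta_P$ and has limiting risk $R(\beta_P,P)$.

They remark that the estimator with the smaller risk need not be the one closer to $\theta(P)$ in a given sample. Our starting point is that part of this variation can be observed. The error of a regular estimator is the error of an efficient estimator plus an asymptotically independent term $W(\beta)$, which is a difference of two statistics. The bootstrap makes the variance of $W(\beta)$ small, whereas the best rule makes its realized value small. Two of their examples show the consequences. In both, the population has a positive symmetric density with finite Fisher information.

*Example 1. Mean versus median.* Suppose the variance is finite. The bootstrap selects the better of the two estimators with probability tending to one. This is optimal only for densities proportional to $\exp(-ax^2-b|x|)$ about their center, a class which contains both populations simulated by Léger and Romano. For logistic data the mean is the better estimator, yet the optimal rule selects the median with limiting probability about 0.30. The ratio of the optimal asymptotic mean squared error to that of the bootstrap has infimum $1-2/\pi$ over all populations.

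*Example 2. Choosing a trimming proportion.* Let $\hat F_n$ be the empirical distribution function, and let

$$T_{n,\beta}=(1-2\beta)^{-1}\int_\beta^{1-\beta}\hat F_n^{-1}(u)\,du,$$

with $T_{n,1/2}$ the sample median. The best fixed trimmed mean is fully efficient at the least favorable densities of Huber (1964); see Jaeckel (1971), and Athey *et al.* (2021) for an extension of this partial adaptation. We show that a data-based $\beta\in[0,1/2]$ gives full efficiency on a much larger class, which we determine exactly. It contains the logistic law and every population with infinite variance.

For $I=[\varepsilon,1/2-\varepsilon]$, Léger and Romano report from Pruitt (1988) that cross-validation misbehaves. Nevertheless, for normal data, ordinary leave-one-out cross-validation with squared error turns out to have strictly smaller limiting risk than the bootstrap, and to be optimal among all rules. With an estimated prediction loss, it is optimal at every population having a moment of some positive order.

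The failure of cross-validation to select the best fixed estimator in such problems goes back to Stone (1977*a*). The established remedy is to leave out many observations; see Shao (1993), Altman and Léger (1997) and Yang (2007). Our results show that, when the prediction loss is the negative log likelihood, leaving out a larger fraction can only increase the limiting risk. Dæhlen *et al.* (2026) derive limit distributions for cross-validated estimators, chiefly when the selected parameter converges.

The closest precedent for our bound appears to be Hall and Johnstone (1992), who used information bounds to study how well the loss-minimizing bandwidth can be tracked. The gain there is of second order, while here it is of first order. Comparing candidates with a reference estimator is also a familiar device; see Claeskens and Hjort (2003) and Warwick and Jones (2005). We know of no earlier statement of the bound, of the optimality of cross-validation, or of the characterizations in the two examples.

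Section 2 contains the general theory, which rests on the methods of Hájek (1970, 1972). The examples are worked out in Section 3. All results are first order asymptotics for estimators converging at rate $n^{-1/2}$; bandwidth selection is not treated.

## 2. General formulation and analysis

Fix $P$ and write $\theta=\theta(P)$. Let $I$ be a compact metric space. Rules are assumed measurable, and processes indexed by $I$ separable. The inner product and norm of $L^2(P)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $G_n\phi=n^{-1/2}\sum_i\phi(X_i)$. The loss $l:[0,\infty)\to[0,\infty)$ is bounded, continuous, nondecreasing and not constant.

ASSUMPTION A. (i) The model contains a path $\{P_t\}$ through $P_0=P$, differentiable in quadratic mean at $t=0$ with score $\psi$, such that $\theta(P_t)=\theta+t+o(t)$.

(ii) Under $P$,

$$\sup_{\beta\in I}|n^{1/2}(T_{n,\beta}-\theta)-G_n\phi_\beta|\to0$$

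in probability. Here $\{\phi_\beta\}$ is a Donsker class of functions with mean 0, the map $\beta\mapsto\phi_\beta$ is continuous into $L^2(P)$, and $\langle\phi_\beta,\psi\rangle=1$ for all $\beta$.

By Le Cam's third lemma, the last condition says that $T_{n,\beta}$ is regular along the path. It therefore follows from the weak convergence hypothesis of Léger and Romano whenever their set of sequences $C_P$ contains the local alternatives $P_{n,h}=P_{h/\sqrt n}$. We say that a rule has *limiting risk* $r$ if $R_n(\hat\beta_n,P_{n,h})\to r$ for every real $h$.

Set

$$v=\|\psi\|^{-2},\qquad \chi_\beta=\phi_\beta-v\psi,\qquad \sigma^2(\beta)=\|\phi_\beta\|^2,$$

$$\Delta_n=vG_n\psi,\qquad W_n(\beta)=n^{1/2}(T_{n,\beta}-\theta)-\Delta_n.$$

Under $P$, $(\Delta_n,W_n)$ converges weakly to $(\Delta,W)$, where $\Delta$ is $N(0,v)$ and $W$ is a mean 0 Gaussian process with continuous paths and covariance $\langle\chi_\beta,\chi_\gamma\rangle$. Since $\chi_\beta$ is orthogonal to $\psi$, $\Delta$ and $W$ are independent. Write $Z=\Delta+W$ and

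$$g(x)=E\,l(|\Delta+x|).$$

The function $g$ is even. It is strictly increasing on $[0,\infty)$, because $\Pr(|\Delta+x|>t)$ is so for each $t>0$. A fixed $\beta$ has limiting risk $R(\beta,P)=Eg(W(\beta))$, which is least at any minimizer $\beta_P$ of $\sigma^2(\beta)$. Define

$$R^*(P)=E\,g\Big(\min_{\beta\in I}|W(\beta)|\Big). \tag{2.1}$$

THEOREM 2.1. *Under Assumption* A, *every rule satisfies*

$$\sup_H\ \liminf_{n\to\infty}\ \max_{h\in H}R_n(\hat\beta_n,P_{n,h})\ge R^*(P), \tag{2.2}$$

*where $H$ ranges over the finite sets of real numbers.*

PROOF. Since $I$ is compact, every subsequence has a further subsequence along which $(\Delta_n,W_n,\hat\beta_n)$ converges weakly under $P$ to some $(\Delta,W,\hat\beta)$. Put $U=W(\hat\beta)$. By continuity of $W$, $n^{1/2}(T_{n,\hat\beta_n}-\theta)$ converges jointly to $\Delta+U$. The log likelihood ratio of the sample for $P_{n,h}$ against $P$ is $(h\Delta_n-h^2/2)/v+o_P(1)$. Hence, by Le Cam's third lemma, along this subsequence

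$$R_n(\hat\beta_n,P_{n,h})\to r(h)=E\big[l(|\Delta+U-h|)\,e^{(h\Delta-h^2/2)/v}\big]. \tag{2.3}$$

Let $L$ be the left side of (2.2). Choose $n_1<n_2<\cdots$ so that the risk at sample size $n_k$ is at most $L+1/k$ for each of the first $k$ rationals $h$, and apply (2.3) to this subsequence. Since $r$ is continuous, $r(h)\le L$ for all $h$. If $p$ is the density of $\Delta$, then

$$r(h)=\int E\big[l(|y-h+U|)\mid\Delta=y\big]\,p(y-h)\,dy.$$

Integrate over $|h|\le c+k$, retaining only the region $|y|\le c$, $|y-h|\le k$. This gives

$$2(c+k)L\ge\int_{-c}^{c}E[g(U)\mid\Delta=y]\,dy-2c\,(\sup l)\Pr(|\Delta|>k).$$

Now $|U|\ge\min|W|$, and $W$ is independent of $\Delta$. So the integrand is at least $R^*(P)$ for almost every $y$. Divide by $2c$, and let $c\to\infty$ and then $k\to\infty$. ∎

The rules considered below satisfy, for some $\lambda\in[0,\infty)$,

$$W_n^2(\hat\beta_n)+\lambda\sigma^2(\hat\beta_n)\le\inf_{\beta\in I}\{W_n^2(\beta)+\lambda\sigma^2(\beta)\}+o_P(1). \tag{2.4}$$

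Two estimators placed symmetrically about the efficient one would tie in this criterion. The next assumption makes such ties harmless.

ASSUMPTION B. One of the following holds.

(a) $\phi_\beta+\phi_\gamma=2v\psi$ only if $\phi_\beta=\phi_\gamma$.

(b) The observations are real, $P_t$ is $P$ shifted by $t$, the $T_{n,\beta}$ are translation equivariant, and the rule is translation invariant.

PROPOSITION 2.1. *Let Assumption* A *hold and fix $\lambda\in[0,\infty)$. With probability one, $|W|$ takes a single value $D_\lambda$ on the set of minimizers of $W^2+\lambda\sigma^2$. A rule satisfying* (2.4) *and Assumption* B *has limiting risk*

$$R^{\lambda}(P)=E\,g(D_\lambda).$$

PROOF. The first part adapts the convexity argument of Kim and Pollard (1990) for uniqueness of a Gaussian maximum. Let $M(w)=\min_I(w^2+\lambda\sigma^2)$ and $K_\gamma(\beta)=\langle\chi_\beta,\chi_\gamma\rangle$, with $\gamma$ in a countable dense subset of $I$. For continuous $w$, the function

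$$t\mapsto M(w+tK_\gamma)-t^2\max_I K_\gamma^2$$

is a minimum of concave functions, so it is differentiable outside a countable set. The laws of $W+tK_\gamma$ and $W$ are equivalent by the Cameron–Martin theorem. Fubini's theorem then shows that, almost surely, $t\mapsto M(W+tK_\gamma)$ is differentiable at 0 for all these $\gamma$.

If $\beta$ is a minimizer, then $[W(\beta)+tK_\gamma(\beta)]^2+\lambda\sigma^2(\beta)$ touches $M(W+tK_\gamma)$ from above at $t=0$. The derivative is therefore $2W(\beta)K_\gamma(\beta)$. Thus any two minimizers $\beta,\beta'$ satisfy

$$W(\beta)K(\beta)=W(\beta')K(\beta') \tag{2.5}$$

for every $K$ in the uniformly closed span of the $K_\gamma$. That span is the support of $W$, so we may take $K=W$ and obtain $W^2(\beta)=W^2(\beta')$.

Now take a subsequence as in (2.3). By (2.4), $\hat\beta$ is a minimizer, so $|U|=D_\lambda$. It suffices to show that $U$ is independent of $\Delta$, for then $r(h)=Eg(U)$ for every $h$.

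In case (a), suppose two minimizers had $W(\beta)=-W(\beta')\ne0$. By (2.5), $\chi_\beta+\chi_{\beta'}$ is orthogonal to every $\chi_\gamma$, and hence is zero. Then (a) gives $\chi_\beta=0$, so all the $K_\gamma$ vanish at $\beta$, and so does $W$. This is a contradiction. Hence $U$ is a function of $W$.

In case (b), we use the characteristic function proof of the convolution theorem. By equivariance and the third lemma,

$$E\exp\{iu(\Delta+U-h)+(h\Delta-h^2/2)/v\}$$

does not depend on the real number $h$. It is entire in $h$, so we may put $h=iv(s-u)$. This gives

$$Ee^{iuU+is\Delta}=e^{vu^2/2}Ee^{iu(\Delta+U)}\cdot e^{-vs^2/2},$$

which factors as required. ∎

THEOREM 2.2. *Let Assumption* A *hold.*

(i) *Let $\tilde\theta_n$ be efficient, in the sense that $n^{1/2}(\tilde\theta_n-\theta)=\Delta_n+o_P(1)$. A rule which minimizes $|T_{n,\beta}-\tilde\theta_n|$ to within $1/n$ and satisfies Assumption* B *has limiting risk $R^*(P)$.*

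(ii) *$R^\lambda(P)$ is nondecreasing in $\lambda\in[0,\infty)$, and*

$$R^*(P)=R^0(P)\le R^\lambda(P)\le R(\beta_P,P).$$

(iii) *For each such $\lambda$, $R^\lambda(P)=R(\beta_P,P)$ if and only if either $\chi_{\beta_P}=0$ or every $\chi_\beta$ is a multiple of $\chi_{\beta_P}$.*

(iv) *If $I$ is connected, then $R^*(P)$ equals the efficient risk $g(0)$ if and only if $v\psi=\int\phi_\beta\,d\mu(\beta)$ for some probability measure $\mu$ on $I$.*

PROOF. (i) The rule satisfies (2.4) with $\lambda=0$, and $D_0=\min|W|$.

(ii) Let $\beta$ and $\beta'$ be minimizers for $\lambda<\lambda'$. Adding the two defining inequalities gives $\sigma^2(\beta)\ge\sigma^2(\beta')$. The inequality for $\lambda$ then gives $W^2(\beta)\le W^2(\beta')$. The same step with $\beta_P$ in place of $\beta'$ gives $D_\lambda\le|W(\beta_P)|$, with strict inequality whenever $\beta_P$ is not a minimizer.

(iii) If $\chi_{\beta_P}=0$, then $W(\beta_P)=0$ and equality holds. Suppose $\chi_{\beta_P}\neq0$. If every $\chi_\beta$ is a multiple of it, the multipliers have modulus at least one, since $\sigma^2(\beta)=v+\|\chi_\beta\|^2$. Then $D_0=|W(\beta_P)|$ and equality holds again. Otherwise, $(W(\beta_P),W(\beta))$ has a positive density on the plane for some $\beta$. With positive probability $\beta_P$ is then not a minimizer, and the inequality is strict.

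(iv) We have $R^*(P)=g(0)$ if and only if $W$ has a zero almost surely. If $\int\chi_\beta\,d\mu=0$, then $\int W\,d\mu=0$ almost surely, and $W$ has a zero by connectedness.

If there is no such $\mu$, the compact convex set of all $\int\chi_\beta\,d\mu$ has an element $u=\int\chi_\beta\,d\mu_0\ne0$ of least norm. It satisfies $\langle\chi_\beta,u\rangle\ge\|u\|^2$ for all $\beta$. The variable $N=\int W\,d\mu_0$ is $N(0,\|u\|^2)$ and is independent of the process $W(\beta)-N\langle\chi_\beta,u\rangle/\|u\|^2$, whose paths are bounded. Since $N$ is unbounded above, $\min W>0$ with positive probability. ∎

A rule that converges in probability to a constant has limiting risk at least $R(\beta_P,P)$. Thus, outside the two cases in (iii), estimating $\beta_P$ consistently is incompatible with attaining the bound.

We turn to cross-validation. Let $1\le d=d_n<n$ and $m=n-d$. For a set $S$ of $d$ indices, let $T_{-S,\beta}$ be the estimator computed from the other $m$ observations. Write Av for the average over all such $S$. Given a prediction loss $\rho_n(x,t)$, set

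$$CV_n(\beta)=\mathrm{Av}\ d^{-1}\sum_{i\in S}\rho_n(X_i,T_{-S,\beta}).$$

For a function $a$, let $\bar a$ and $\bar a_S$ be its averages over the whole sample and over $S$. For a process $Y$ on $I$, let $[Y]_4=(E\sup_\beta|Y_\beta|^4)^{1/4}$.

ASSUMPTION C. (i) The estimators are symmetric in the observations, $[T_{n,\beta}-\theta]_4=O(n^{-1/2})$, $\sup_k[G_k\phi_\beta]_4<\infty$, and

$$T_{-S,\beta}-T_{n,\beta}=-\frac dm(\bar\phi_{\beta,S}-\bar\phi_\beta)+\eta_{S,\beta},\qquad[\eta_{S,\beta}]_4=o(d^{1/2}/n). \tag{2.6}$$

(ii) The loss $\rho_n(x,t)$ has three derivatives in $t$, denoted by primes. The function $\psi_n=-\rho_n'(\cdot,\theta)$ has mean 0, $\|\psi_n-\psi\|\to0$, and $j_n=E\rho_n''(X_1,\theta)\to1/v$. Also, $|\rho_n''(x,t)|+|\rho_n'''(x,t)|\le b_n(x)$ with $\|b_n\|=o(n^{1/2})$.

Part (ii) describes a smooth negative log likelihood or an approximation to one.

THEOREM 2.3. *Let Assumptions* A *and* C *hold, and let $d/m\to\lambda\in[0,\infty)$. Then, uniformly in $\beta$,*

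$$n\,CV_n(\beta)=C_n+\frac{W_n^2(\beta)+\lambda\sigma^2(\beta)}{2v}+o_P(1), \tag{2.7}$$

*where $C_n$ does not depend on $\beta$. Consequently, a rule which minimizes $CV_n$ to within $o(1/n)$ and satisfies Assumption* B *has limiting risk $R^\lambda(P)$. In particular, it attains the bound if $d/n\to0$.*

PROOF. Take $\theta=0$, suppress $\beta$, and let $j_S$ be the average of $\rho_n''(X_i,0)$ over $S$. By exchangeability, the expected supremum of an average over $S$ is at most that of a single term. Taylor's formula gives, apart from a term free of $\beta$,

$$n\,CV_n=-n\,\mathrm{Av}\,\bar\psi_{n,S}T_{-S}+\frac n2\,\mathrm{Av}\,j_ST_{-S}^2+e_n. \tag{2.8}$$

Since $T_{-S}$ is independent of the observations in $S$,

$$E\sup|e_n|\le n\|b_n\|\,[T_{-S}]_4^3\to0.$$

Next,

$$n\,\mathrm{Av}(j_S-j_n)T_{-S}^2=n(\mathrm{Av}\,j_S-j_n)T_n^2+n\,\mathrm{Av}(j_S-j_n)(T_{-S}-T_n)(T_{-S}+T_n).$$

The standard deviations of $\mathrm{Av}\,j_S$ and $j_S$ are at most $\|b_n\|n^{-1/2}$ and $\|b_n\|d^{-1/2}$, and $[T_{-S}-T_n]_4=O(d^{1/2}/n)$. By Hölder's inequality, both terms have expected supremum $O(\|b_n\|n^{-1/2})$. So $j_S$ may be replaced by $j_n$, and then by $1/v$.

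Substitute (2.6) in (2.8). The terms containing $\eta_S$ are negligible by Hölder's inequality, because $\bar\psi_{n,S}$ has mean 0 and standard deviation $O(d^{-1/2})$. For the other terms, use the identities of sampling without replacement,

$$\mathrm{Av}\,\bar a_S=\bar a,\qquad\mathrm{Av}(\bar a_S-\bar a)(\bar c_S-\bar c)=\frac m{dn}\,s(a,c),$$

where $s$ is the sample covariance with divisor $n-1$. They give

$$n\,\mathrm{Av}\,\bar\psi_{n,S}T_{-S}=(G_n\psi_n)\,n^{1/2}T_n-s(\psi_n,\phi)+o_P(1),$$

$$n\,\mathrm{Av}\,T_{-S}^2=nT_n^2+\frac dm\,s(\phi,\phi)+o_P(1).$$

Here $\psi_n$ may be replaced by $\psi$. The squares of a Donsker class of mean 0 functions form a Glivenko–Cantelli class in probability (van der Vaart and Wellner (1996), Lemma 2.10.14). Applied to $\{\phi_\beta\}$ and $\{\phi_\beta+\psi\}$, this shows that $s(\phi_\beta,\phi_\beta)\to\sigma^2(\beta)$ and $s(\psi,\phi_\beta)\to1$ uniformly. Completing the square yields (2.7), and Proposition 2.1 applies. ∎

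Expansion (2.7) is related to those of Stone (1977*b*) and Zhang (1993) in model selection. The special feature here is that regularity makes the covariance penalty $\langle\phi_\beta,\psi\rangle$ the same for every candidate.

*Technical Remarks.*

1. Theorem 2.1 extends to unbounded losses by truncation. For squared error, the bound is

$$V^*(P)=v+E\min_\beta W^2(\beta).$$

This is the second moment of every weak limit of the normalized error of the rule in Theorem 2.2(i), which is what we mean by asymptotic mean squared error. We shall use the inequalities

$$E\min_\beta Z^2(\beta)\le V^*(P)\le v+E\big(\min_\beta|Z(\beta)|+|\Delta|\big)^2. \tag{2.9}$$

The first holds because $V^*(P)=EZ^2(\hat\beta)$ for a minimizer $\hat\beta$ of $|W|$ chosen as a function of $W$. The second follows from $|W|\le|Z|+|\Delta|$.

2. The improvement is not a form of superefficiency, since the limiting risks are the same under all the alternatives $P_{n,h}$.

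3. The prediction loss matters. Nothing is asserted about cross-validation with a loss that does not approximate a multiple of the negative log likelihood.

## 3. Applications and examples

Let $\mathcal F$ be the class of symmetric distributions on the line having an everywhere positive, absolutely continuous density $f$ with finite Fisher information. The parameter is the center, taken to be 0 in calculations. The path consists of the shifts of $F$, so $\psi=-f'/f$. The rules constructed below are taken to be translation invariant, so Assumption B(b) holds.

Stone (1975) constructed translation equivariant estimators $\tilde\theta_n$, not depending on $F$, such that $n^{1/2}(\tilde\theta_n-\theta)$ is asymptotically $N(0,v)$ for every $F\in\mathcal F$. By the argument for case (b) of Proposition 2.1, they are efficient in the sense of Theorem 2.2(i). We call the resulting rule the *nearest rule*.

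*Example 2 (continued).* Write $I_\varepsilon=[\varepsilon,1/2-\varepsilon]$, with $0<\varepsilon<1/4$. Every rule on $I_\varepsilon$ yields an estimate between the sample $\varepsilon$ and $1-\varepsilon$ quantiles, and so retains the protection against outliers that motivates trimming. With $c_\beta=F^{-1}(1-\beta)$, the influence functions are

$$\phi_\beta(x)=\frac{\operatorname{sgn}(x)\min(|x|,c_\beta)}{1-2\beta},\qquad\phi_0(x)=x,\qquad\phi_{1/2}(x)=\frac{\operatorname{sgn}(x)}{2f(0)}.$$

PROPOSITION 3.1. *Let $F\in\mathcal F$. Assumption* A *holds on $[\varepsilon,1/2]$, and on $[0,1/2]$ if $F$ has finite variance. If $F$ has a finite absolute moment of some positive order and $d/m$ is bounded, Assumption* C(i) *holds on $I_\varepsilon$.*

PROOF. Continuity in $\beta$ follows from dominated convergence, and $\langle\phi_\beta,\psi\rangle=1$ from integration by parts. Since $f$ is positive and continuous, the usual linearization of the quantile process,

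$$\hat F_n^{-1}(u)-F^{-1}(u)=\frac{u-\hat F_n(F^{-1}(u))}{f(F^{-1}(u))}+o_P(n^{-1/2}),$$

holds uniformly on $[\varepsilon,1-\varepsilon]$ (van der Vaart and Wellner (1996), Section 3.9). Averaging over $[\beta,1-\beta]$ gives the required expansion on $[\varepsilon,1/2]$. There the $\phi_\beta$ are monotone and uniformly bounded, and hence form a Donsker class.

Suppose the variance is finite, and consider $0<\beta\le1/4$. For any distribution function $G$ with a mean,

$$\int_0^\beta G^{-1}(u)\,du=\max_x\Big\{\beta x-\int(x-y)_+\,dG(y)\Big\},$$

with the maximum attained at $G^{-1}(\beta)$. Hence $n^{1/2}\int_0^\beta(\hat F_n^{-1}-F^{-1})$ lies between the values of

$$-n^{1/2}\int(x-y)_+\,d(\hat F_n-F)(y)$$

at $x=F^{-1}(\beta)$ and $x=\hat F_n^{-1}(\beta)$. The functions $(x-y)_+$, $-\infty\le x\le0$, form a VC class with envelope $|y|$ and are continuous in $x$ in $L^2(F)$. This process is therefore asymptotically equicontinuous on the compact interval $[-\infty,0]$. By monotonicity, $\arctan\hat F_n^{-1}(\beta)\to\arctan F^{-1}(\beta)$ uniformly in probability, so the two values differ by $o_P(1)$ uniformly. Treating the upper tail in the same way and subtracting both tails from the mean gives the expansion. The $\phi_\beta$, $\beta\le1/4$, form a VC class with envelope $2|x|$, which is Donsker.

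For C(i), let $\delta_n=\sup_{[\varepsilon,1-\varepsilon]}|\hat F_n^{-1}-F^{-1}|$. By the Dvoretzky–Kiefer–Wolfowitz inequality, each moment of $n^{1/2}\sup|\hat F_n-F|$ is bounded. This bounds $[G_n\phi_\beta]_4$. Also, $\delta_n\le C\sup|\hat F_n-F|$ unless that supremum exceeds $\varepsilon/2$, an event of exponentially small probability. Moreover,

$$\Pr\Big(\sup_{[\varepsilon,1-\varepsilon]}|\hat F_n^{-1}|>x\Big)\le2^n\Pr(|X_1|>x)^{\varepsilon n},$$

so the moment condition makes $E\delta_n^{16}$ bounded for large $n$. By the Cauchy–Schwarz inequality, $E\delta_n^8=O(n^{-4})$. Since $|T_{n,\beta}|\le\delta_n$, it remains only to prove (2.6).

Let $\hat F_S$ and $\hat F_{-S}$ be the empirical distribution functions inside and outside $S$, and let $\kappa(u)=\min\{\max(u,\beta),1-\beta\}$. Then

$$(1-2\beta)(T_{-S,\beta}-T_{n,\beta})=-\int[\kappa(\hat F_{-S})-\kappa(\hat F_n)]\,dy,$$

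$$(1-2\beta)\int\phi_\beta\,d(\hat F_{-S}-\hat F_n)=-\int_{-c_\beta}^{c_\beta}(\hat F_{-S}-\hat F_n)\,dy.$$

Let $\delta$ be the larger of $\delta_n$ and its analogue for $\hat F_{-S}$. The two integrands agree except within distance $\delta$ of $\pm c_\beta$, where they differ by at most $|\hat F_{-S}-\hat F_n|$. Since $\hat F_{-S}-\hat F_n=-(d/m)(\hat F_S-\hat F_n)$,

$$|\eta_{S,\beta}|\le\frac{2\delta}{\varepsilon}\,\frac dm\,\sup|\hat F_S-\hat F_n|.$$

Thus $[\eta_{S,\beta}]_4=O(d^{1/2}n^{-3/2})$. ∎

THEOREM 3.1. *Let $I=I_\varepsilon$, $F\in\mathcal F$ and $\lambda\in[0,\infty)$.*

(i) *The nearest rule has limiting risk $R^*(F)$. We have $R^\lambda(F)<\min_\beta R(\beta,F)$ unless $\psi$ is proportional to $\phi_\beta$ for some $\beta\in I_\varepsilon$. In that case $f$ is one of Huber's densities, normal in the middle with exponential tails, and equality holds.*

(ii) *Let $d/m\to\lambda$. If $F$ is normal, cross-validation with squared prediction error has limiting risk $R^\lambda(F)$.*

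(iii) *Let $d/m\to\lambda$. Cross-validation with the estimated loss constructed below, which does not depend on $F$, has limiting risk $R^\lambda(F)$ whenever $F$ has a finite absolute moment of some positive order.*

PROOF. (i) Any three of the $\phi_\beta$ are linearly independent, since their corners are at different points. So the $\chi_\beta$ are not all multiples of one function. By Theorem 2.2(iii), equality holds only if $\phi_{\beta_P}=v\psi$. Conversely, if $\phi_\beta$ is proportional to $\psi$, then $\langle\phi_\beta,\psi\rangle=1$ forces $\phi_\beta=v\psi$, and this $\beta$ minimizes $\sigma^2$.

(ii) The loss $(x-t)^2/(2v)$ satisfies C(ii), and the constant factor does not affect the rule.

(iii) We estimate the score by the criterion of Cox (1985). Let $a_1,a_2,\ldots$ be smooth odd functions of compact support, uniformly dense among the continuous odd functions of compact support. They are dense among the odd functions in $L^2(F)$, and

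$$\|a_j-\psi\|^2=E(a_j^2-2a_j')(X_1)+\|\psi\|^2.$$

Set aside the first $k=\lfloor n^{1/2}\rfloor$ observations, and let $M_k$ be their median. Let $\hat a$ minimize

$$k^{-1}\sum_{i\le k}(a_j^2-2a_j')(X_i-M_k)$$

over $j\le J$. Here $J\to\infty$ so slowly that $JA_J^2=o(k^{1/2})$, where $A_J\ge1$ bounds $a_1,\ldots,a_J$ and their first two derivatives. By Chebyshev's inequality and $M_k=O_P(k^{-1/2})$, these $J$ averages differ from $E(a_j^2-2a_j')(X_1)$ by at most $O_P(JA_J^2k^{-1/2})$. Hence $\|\hat a-\psi\|\to0$ in probability.

Choose $\hat\beta_n$ by cross-validation on the other $n-k$ observations, leaving out $d_{n-k}$ at a time, with loss $\rho(x,t)=\int_0^{x-t}\hat a(y)\,dy$. Conditionally on the first $k$ observations, $\hat a$ has mean 0, $\hat a'$ has mean $\langle\hat a,\psi\rangle$, and we may take $b_n=2A_J$. So C(ii) holds almost surely along any subsequence on which $\|\hat a-\psi\|\to0$ almost surely. It follows that (2.7) holds unconditionally for the reduced sample.

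Since $k/n\to0$, Assumption A shows that the process $W_{n-k}$ of the reduced sample differs from $W_n$ by $o_P(1)$ uniformly. Thus $\hat\beta_n$ satisfies (2.4). It is translation invariant, and Proposition 2.1 applies. ∎

We next allow every trimming proportion.

THEOREM 3.2. *Let $I=[0,1/2]$ and $F\in\mathcal F$. Suppose that*

(a) *$F$ has infinite variance, or*

(b) *$\psi$ agrees almost everywhere on $(0,\infty)$ with a nonnegative concave function.*

*Then the nearest rule is fully efficient: $n^{1/2}(T_{n,\hat\beta_n}-\theta)$ is asymptotically $N(0,v)$. If neither condition holds, every rule satisfies* (2.2) *with $R^*(F)>g(0)$.*

PROOF. Suppose first that the variance is finite. By Theorem 2.2(i) and (iv), we need only show that (b) holds if and only if $v\psi$ is a mixture of the $\phi_\beta$. Every such mixture is nonnegative and concave on $(0,\infty)$.

Conversely, a nonnegative concave function on $(0,\infty)$ is nondecreasing and has the form

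$$\psi(x)=\psi(0+)+\psi'(\infty)\,x+\int_{(0,\infty)}\min(x,c)\,d\nu(c),$$

where $\nu=-\psi''$ is a positive measure. Thus $\psi=\int\phi_\beta\,d\mu'(\beta)$ for a positive measure $\mu'$ on $[0,1/2]$. Multiplying by $\psi$ and integrating, Tonelli's theorem shows that $\mu'$ has mass $\|\psi\|^2$. So $v\mu'$ is a probability measure.

Now let the variance be infinite. As $\beta\downarrow0$, $\|\chi_\beta\|\to\infty$, while $\chi_\beta(x)$ has a finite limit for almost every $x$. The unit vectors $\chi_\beta/\|\chi_\beta\|$ therefore tend to 0 almost everywhere, and hence weakly in $L^2(F)$. Given $k$, we can thus choose $1/2>\beta_1>\cdots>\beta_k>0$ so that the $W(\beta_j)$ have arbitrarily small correlations. In particular, we can make the probability that they all have the same sign less than $2^{2-k}$.

The variables $n^{1/2}(T_{n,\beta_j}-\tilde\theta_n)$ converge jointly to the $W(\beta_j)$. If two of them have opposite signs, continuity in $\beta$ gives $T_{n,\beta}=\tilde\theta_n$ for some $\beta$. Since $k$ is arbitrary, $\tilde\theta_n$ is itself a trimmed mean of the sample with probability tending to one. ∎

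Condition (b) covers the logistic density and the densities proportional to $\exp(-|x|^r)$, $1\le r\le2$. For Student's $t$ distributions, whose scores are not monotone, full efficiency is possible exactly when there are at most two degrees of freedom.

The largest possible gain on $I_\varepsilon$ is measured by

$$e(\varepsilon)=\inf_{F\in\mathcal F}\ \frac{V^*(F)}{\min_{\beta\in I_\varepsilon}\sigma^2(\beta)}.$$

THEOREM 3.3. *For $I=I_\varepsilon$ and $0<\varepsilon<1/4$,*

$$\frac{(2\varepsilon)^{1/2}}{3\pi}\le e(\varepsilon)\le\frac4\pi\Big(\frac{2\varepsilon}{1-2\varepsilon}\Big)^{1/2}.$$

PROOF. Put $a=2\varepsilon$ and $b=1-a$, and index the estimators by $s=2\beta\in[a,b]$. The functions $\operatorname{sgn}(x)1\{|x|>y\}$, $y\ge0$, have the same covariances as $B(2F(-y))$, where $B$ is standard Brownian motion. Integrating over $0<y<c_\beta$ gives the representation

$$Z(s)=\frac1{1-s}\int_s^1B(u)q(u)\,du,\qquad q(u)=\frac1{2f(F^{-1}(u/2))}. \tag{3.1}$$

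For the lower bound, scale so that $\min\operatorname{Var}Z(s)=1$. Minkowski's inequality gives $\int_t^1q\ge1-t$ for $t\in[a,b]$. Hence, for $s\in[a,b]$,

$$\int_s^1uq(u)\,du=\int_0^1\!\int_{\max(t,s)}^1q(u)\,du\,dt\ge s(1-s)+\frac{(1-s)^2-a^2}2\ge\frac{1-s}2,$$

where the last step uses $s(1-s)\ge a^2$. Let $M=\min_{[a,1]}B(u)/u$. If $M>0$, then $Z(s)\ge M/2$ for all $s$. By symmetry and (2.9), $V^*(F)\ge EM_+^2/2$.

By time inversion, $M$ is distributed as the minimum of Brownian motion on $[1,1/a]$. This is the law of $N_1-(1/a-1)^{1/2}|N_2|$, with $N_1,N_2$ independent standard normal variables. In polar coordinates,

$$EM_+^2=\frac2{\pi a}\int_0^{\arcsin\sqrt a}\sin^2x\,dx\ge\frac2{\pi a}\int_0^{\arcsin\sqrt a}\sin^2x\cos x\,dx=\frac{2a^{1/2}}{3\pi}.$$

This proves the lower bound.

For the upper bound, let $q$ be any positive smooth function on $[a,1]$. Extend $1/q$ linearly to $[0,a]$ so that it vanishes at 0. This defines an $F\in\mathcal F$ with exponential tails and Fisher information $\int_0^1[(1/q)']^2$. Replace $q(u)$ on $[a,1]$ by $q(u)[1+j^{-1}\sin(j^2u)]$ and let $j\to\infty$. Then $v\to0$, while the supremum of the change in (3.1) tends to 0 in mean square. By (2.9), for every such $q$,

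$$e(\varepsilon)\le E\min_sZ^2(s)\big/\min_s\operatorname{Var}Z(s). \tag{3.2}$$

Take $q(u)=e^{-ku}$, and let

$$\bar q(s)=\frac1{1-s}\int_s^1q(u)\,du=\int_0^1e^{-k[s+(1-s)w]}\,dw.$$

The last integrand decreases in $w$, so $(\log\bar q)'\le-k/2$. For $k\ge1/a$, it follows that

$$\operatorname{Var}Z(s)\ge s\,\bar q(s)^2\ge b\,\bar q(b)^2.$$

As $k\to\infty$, $Z(s)/\bar q(s)\to B(s)$ uniformly on $[a,b]$, dominated by $\sup|B|$. Also, $\min Z^2\le Z^2(b)$, and $\min Z^2=0$ if $Z$ changes sign. So (3.2) gives

$$e(\varepsilon)\le b^{-1}E[B^2(b);\ B\text{ does not change sign on }[a,b]].$$

Reflecting $B$ at its first zero after $a$ shows that the right side equals $b^{-1}E[B^2(b)\operatorname{sgn}(B(a)B(b))]$. With $r=(a/b)^{1/2}$, this bivariate normal integral is

$$\frac2\pi\big[\arcsin r+r(1-r^2)^{1/2}\big]\le\frac{4r}\pi.\qquad∎$$

*Example 1 (continued).* In the present notation, the mean and the median correspond to $I=\{0,1/2\}$.

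THEOREM 3.4. *Let $I=\{0,1/2\}$, and let $F$ range over the members of $\mathcal F$ with finite variance.*

(i) *The nearest rule has limiting risk $R^*(F)$. This equals $\min_\beta R(\beta,F)$ if and only if $f(x)$ is proportional to $\exp(-ax^2-b|x|)$ for some constants $a$ and $b$.*

(ii) $\displaystyle\inf_F\ V^*(F)/\min_\beta\sigma^2(\beta)=1-2/\pi$.

PROOF. (i) Assumption A holds by Proposition 3.1. By Theorem 2.2(iii), equality holds if and only if $\chi_0$ and $\chi_{1/2}$ are linearly dependent. The functions $\phi_0$ and $\phi_{1/2}$ are linearly independent and have inner product 1 with $\psi$. So this happens if and only if $\psi$ is a linear combination of $x$ and $\operatorname{sgn}(x)$.

(ii) If $N_1,N_2$ are jointly standard normal with correlation $r$, their sum and difference are independent. Hence

$$E\min(N_1^2,N_2^2)=1-\tfrac12E|N_1-N_2|\,E|N_1+N_2|=1-\frac2\pi(1-r^2)^{1/2}. \tag{3.3}$$

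With (2.9), this gives the lower bound.

The correlation of $Z(0)$ and $Z(1/2)$ is $r=E|X_1|/\sigma(0)$. Choose a scale mixture $f$ of two normal densities for which $r$ is arbitrarily small and $c=1/[2f(0)\sigma(0)]\ne1$. Let $\omega$ be a smooth even function of compact support, with values in $[0,1]$ and $\omega(0)=1$. Multiply $f(x)$ by $1+(c-1)\omega(jx)$ and renormalize. As $j\to\infty$, the correlation tends to $r$, the ratio $\sigma(1/2)/\sigma(0)$ tends to 1, and $v\to0$. By (2.9), the ratio in (ii) tends to (3.3). ∎

For the standard logistic law, $v=3$, and $W(0)$ and $W(1/2)$ have variances $\pi^2/3-3$ and 1 and covariance $4\log2-3$. The nearest rule selects the median with limiting probability $\Pr\{|W(1/2)|<|W(0)|\}\approx0.30$. Its asymptotic mean squared error is about 3.19, compared with 3.29 for the mean and the bootstrap choice, and 4 for the median.

Theorem 2.3 does not conflict with the failure of leave-one-out cross-validation found in this example by Stone (1977*a*). Deleting one observation moves the median by an amount governed by the central spacings, which remain random after normalization, so (2.6) fails for $d=1$.
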